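# On the Information Content of the Trap Space Semantics of Propositional Normal Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The meaning of a normal logic program can be given by its models or by the dynamics of an update operator. Trinh, Soliman, Fages and Benhamou recently proposed the set of trap spaces as a semantics that unifies the two views. In this paper, we determine how far this unification can go. We measure a semantics by the logarithm of the number of values it takes on programs over $n$ ground atoms, with no bound on the number of rules.

For stable trap spaces this quantity is $\Theta(2^n/\sqrt n)$. This is the same order as for stable models, and a factor $\Theta(n)$ below stable classes. For supported trap spaces it is $\Theta(n2^n)$, the same order as for the whole transition graph. We also show that stable trap spaces determine the stable partial models of every program. The supported analogue fails by an exponential margin: $2^{\Omega(3^n/\sqrt n)}$ programs can share both transition graphs and have pairwise different sets of supported partial models.

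## 1 Introduction

A Normal Logic Program (NLP) is usually interpreted through its supported models [3] or its stable models [12]. Since these may not exist, three-valued variants were introduced, among them the stable partial [17], regular [21] and L-stable [18] models.

A second tradition reads a program as a dynamical system on two-valued interpretations. The cycles of the Gelfond–Lifschitz operator give the stable class semantics [4], and those of the immediate consequence operator give the supported class semantics [14].

Recently, Trinh, Soliman, Fages and Benhamou [20] proposed the *trap space semantics* as a common framework for both traditions, building on a notion from Boolean networks [15]. Their links to the older semantics are mainly containments and equalities between minimal elements. The strongest improvement of such a link would say that the trap spaces *determine* the other semantics. To see when this is possible, and by how much it can fail, we ask how much information a set of trap spaces can hold.

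The closest earlier work concerns realizability. Gadouleau [11] characterizes the collections of trap spaces of Boolean networks, which are also the sets of admissible interpretations of abstract dialectical frameworks [13]. Similar characterizations exist for argumentation semantics [8, 9], and Strass [19] compares the expressiveness of two-valued semantics. To our knowledge, the order of the logarithm of the number of trap space collections was not known in either the stable or the supported case. For $n$ atoms and $N=\binom{n}{\lfloor n/2\rfloor}$, standard counts place it between $N$ and $(1+o(1))nN$ in the stable case. In the supported case they place it between $\Omega(2^n\log n)$ and $n2^n$.

In this paper, we show that the two cases lie at opposite ends of these ranges. Stable trap spaces hold $\Theta(N)$ bits and supported trap spaces hold $\Theta(n2^n)$ bits. We then find the order of growth for each of the other semantics in the summary figure of [20]. The link with stable partial models can be strengthened to determination, while the links with stable classes, supported classes and supported partial models cannot. All counts concern finite Herbrand bases. The structural results, Theorem 3.1 and Proposition 4.1, hold for arbitrary NLPs.

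Section 2 recalls the background. Section 3 gives the bounds for the trap space semantics, Section 4 compares it with the other semantics, and Section 5 concludes. Proofs are collected in Appendix A.

## 2 Preliminaries

### 2.1 Normal Logic Programs

An NLP $P$ is a finite set of rules $p\leftarrow p_1,\dots,p_m,{\sim}p_{m+1},\dots,{\sim}p_k$. We identify it with its ground instantiation and write $A$ for its Herbrand base. A *program on $n$ atoms* is a propositional program over a fixed alphabet $A$ with $|A|=n$.

A two-valued interpretation is a subset of $A$. A three-valued interpretation $I\colon A\to\{0,1,\star\}$ is identified with the interval
$$[L,U]=\{X : L\subseteq X\subseteq U\},$$
where $L$ is its set of true atoms and $U\setminus L$ is its set of undefined atoms. The order $\le_s$ is inclusion of intervals, or equivalently the pointwise order with $0<_s\star$ and $1<_s\star$. Two interpretations are *consistent* if their intervals intersect.

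Let $\mathsf{rhs}(a)$ be the disjunction of the bodies of the rules with head $a$. Then $T_P(X)$ is the set of atoms $a$ such that $\mathsf{rhs}(a)$ is true in $X$, and $F_P(X)$ is the least model of the Gelfond–Lifschitz reduct $P^X$. The operator $F_P$ is *antimonotone*: $X\subseteq Y$ implies $F_P(Y)\subseteq F_P(X)$.

We use the following semantics.

- $\mathsf{StM}(P)$ and $\mathsf{SuM}(P)$ are the sets of stable and supported models, that is, of fixed points of $F_P$ and $T_P$.
- $\mathsf{StPM}(P)$ is the set of stable partial models. We use their standard description as the intervals $[L,U]$ with $L=F_P(U)$ and $U=F_P(L)$ [6, 17].
- $\mathsf{RegM}(P)$ is the set of regular models, which are the $\le_s$-minimal stable partial models. $\mathsf{LStM}(P)$ is the set of L-stable models, which are the stable partial models with a $\subseteq$-minimal set of undefined atoms.
- $\mathsf{SuPM}(P)$ is the set of supported partial models. These are the $I$ with $I(a)=I(\mathsf{rhs}(a))$ for all $a$, where formulas are evaluated in Kleene's three-valued logic.
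- $\mathsf{StC}(P)$ and $\mathsf{SuC}(P)$ are the sets of strict stable and strict supported classes. These are the minimal non-empty families $S$ with $F_P(S)=S$ and $T_P(S)=S$, respectively. For finite $A$ they are the vertex sets of the cycles of the operator.

**Definition 2.1** ([20]). A *trap space* of a map $f\colon 2^A\to 2^A$ is an interval that $f$ maps into itself. The sets of trap spaces of $F_P$ and $T_P$ are denoted by $\mathsf{StTS}(P)$ and $\mathsf{SuTS}(P)$. Their members are the *stable* and *supported trap spaces* of $P$.

The interval $[\emptyset,A]$ is always a trap space, and so is every non-empty intersection of trap spaces. Hence each $X\subseteq A$ lies in a least trap space, and distinct minimal trap spaces are disjoint.

The next fact is standard. It lets us construct operators in place of programs.

**Proposition 2.1.** *Let $A$ be finite. Every map $2^A\to2^A$ equals $T_P$ for some program $P$, and every antimonotone map equals $F_P$ for some program $P$.*

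### 2.2 Extremal Set Theory

Logarithms are to base 2, and $N=\binom n{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n)$. A *down-set* is a family of sets closed under taking subsets. We rely on the following published results.

**Lemma 2.1** (Kleitman [16], Alekseev [1]). *On an $n$-element set, the number of down-sets and the number of intersection-closed families are both $2^{(1+o(1))N}$.*

By complementation, there are as many union-closed families as intersection-closed ones.

**Lemma 2.2** (Egorychev, Falikman [10]). *A $d$-regular bipartite graph with $m$ vertices on each side has at least $(d/e)^m$ perfect matchings.*

## 3 Information Content of the Trap Space Semantics

**Definition 3.1.** The *information content* of a semantics $\sigma$ is
$$h_\sigma(n)=\log\big|\{\sigma(P): P\text{ is a program on } n\text{ atoms}\}\big|.$$
We say that $\sigma$ *determines* $\tau$ if $\sigma(P)=\sigma(Q)$ implies $\tau(P)=\tau(Q)$ for all programs with the same Herbrand base. In that case $h_\tau\le h_\sigma$.

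Up to rounding, $h_\sigma(n)$ is the worst-case number of bits in the best encoding of $\sigma(P)$. The two-valued semantics give a known baseline (compare [19]).

**Proposition 3.1.** *For $n\ge2$, we have $h_{\mathsf{SuM}}(n)=2^n$ and $h_{\mathsf{StM}}(n)\ge N$.*

### 3.1 Stable Trap Spaces

The empty program already has $2^n$ stable trap spaces, so listing them cannot give an $O(N)$ bound. Storing $F_P$ takes $n$ down-sets, one for each atom. We show that four set families suffice, whatever the number of atoms. The reason is that consistency of stable trap spaces can be tested from one side.

**Lemma 3.1.** *Let $F$ be antimonotone.*

1. *An interval $[L,U]$ is a trap space of $F$ iff $L\subseteq F(U)$ and $F(L)\subseteq U$.*
2. *Two trap spaces $[L,U]$ and $[L',U']$ of $F$ are consistent iff $L'\subseteq U$.*

Part 2 is the counterpart of the fact that attacks between admissible sets of arguments are mutual [7, 8]. We use it to compress $F$.

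**Definition 3.2.** For an antimonotone $F$, let $\mathcal L_F$ be the family of lower ends $L$ of its trap spaces. Let $\mathcal C_F$ be the family of all unions of members of $\mathcal L_F$, and let
$$\mathcal W_F=\{X\subseteq A : X\subseteq F(L)\text{ for every } L\in\mathcal L_F\text{ with } L\subseteq X\}.$$
The *dual* of $F$ is the antimonotone map $F^d(X)=A\setminus F(A\setminus X)$.

**Lemma 3.2.** *For every antimonotone $F$, the family $\mathcal W_F$ is a down-set and $\mathcal L_F=\mathcal C_F\cap\mathcal W_F$. Moreover,*
$$F(L)=\{a\in A: L\cup\{a\}\in\mathcal W_F\}\qquad\text{for all } L\in\mathcal L_F .$$

**Example 3.1.** Let $P=\{a\leftarrow{\sim}b;\ b\leftarrow{\sim}a;\ c\leftarrow{\sim}c\}$ and $F=F_P$. Then $\mathcal L_F=\{\emptyset,\{a\},\{b\}\}$, and $\mathcal W_F$ consists of the sets that do not contain both $a$ and $b$. Since $\{a,c\}\in\mathcal W_F$ and $\{a,b\}\notin\mathcal W_F$, we recover $F(\{a\})=\{a,c\}$.

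Thus a single down-set stores all coordinates of $F$ on the lower ends. The dual map does the same for the upper ends.

**Theorem 3.1.** *Let $P$ be any NLP and let $F=F_P$. Then $\mathsf{StTS}(P)$ can be recovered from the two union-closed families $\mathcal C_F,\mathcal C_{F^d}$ and the two down-sets $\mathcal W_F,\mathcal W_{F^d}$.*

Lemma 2.1 turns this into an upper bound. A construction with six independent options at each of at least $N/2$ places matches it up to a constant.

**Theorem 3.2 (main result).** *For $n\ge3$,*
$$\frac{\log 6}{2}\,N\ \le\ h_{\mathsf{StTS}}(n)\ \le\ (4+o(1))\,N .$$

### 3.2 Supported Trap Spaces

No such compression exists for supported trap spaces. To prove this, we let a constant fraction of all interpretations each choose its least trap space among $2^{\Omega(n)}$ candidates. The choices are independent as long as no candidate contains a second choosing interpretation.

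A Hamming sphere has this property, but it has at most $N$ points. We therefore use many spheres at once. Write $\operatorname{dist}(X,\mathcal Z)=\min_{Z\in\mathcal Z}|X\triangle Z|$.

**Lemma 3.3.** *Let $n\ge4$ and $r=\lfloor n/4\rfloor$. There is a family $\mathcal Z\subseteq2^A$ such that at least $\frac{2}{3\sqrt3}\,2^n$ sets $X$ satisfy $\operatorname{dist}(X,\mathcal Z)=r$.*

**Theorem 3.3 (main result).** *For $n\ge4$,*
$$\frac{2}{3\sqrt3}\Big\lfloor\frac n4\Big\rfloor 2^n\ \le\ h_{\mathsf{SuTS}}(n)\ \le\ \Big(\frac n2+\log(n+1)\Big)2^n .$$

The operator $T_P$ itself holds exactly $n2^n$ bits. Asymptotically, supported trap spaces hold between $0.096$ and $0.5$ of this amount. By the bijection in [11], Theorem 3.3 also shows that there are $2^{\Theta(n2^n)}$ trapping Boolean networks of dimension $n$.

The sets counted in Lemma 3.3 form a $w$-witness code with $w=n-r$: each is distinguished from all the others by $w$ coordinates. The single sphere is the basic example of such a code in Cohen, Randriam and Zémor [5]. They ask whether these codes have size at most $\max\{N,\,2^w+\binom nw\}$ when $w>n/2$. The lemma shows that this fails for large $n$, although we claim no priority for that observation.

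## 4 Relationships with Other Semantics

### 4.1 Relationships with the Stable and Supported Class Semantics

Over a finite base, every trap space contains a strict class. In the worst case, however, knowing all the trap spaces saves only a vanishing fraction of the bits needed to describe the classes.

**Theorem 4.1.** *We have $h_{\mathsf{StC}}(n)=(1+o(1))\,nN$ and $h_{\mathsf{SuC}}(n)=(1+o(1))\,n2^n$. The first (resp. second) estimate still holds if we count only programs whose sole stable (resp. supported) trap space is $[\emptyset,A]$.*

Hence neither class semantics is determined by the corresponding trap spaces. Theorems 3.2 and 3.3 separate the two cases.

**Corollary 4.1.** *We have $h_{\mathsf{StTS}}(n)/h_{\mathsf{StC}}(n)=\Theta(1/n)$, whereas $h_{\mathsf{SuTS}}(n)/h_{\mathsf{SuC}}(n)=\Theta(1)$.*

### 4.2 Relationships with the Stable and Supported Partial Model Semantics

Every stable partial model is a stable trap space [20, Proposition 4.3]. This inclusion can be strengthened by an argument in the spirit of Dung's Fundamental Lemma [7].

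**Proposition 4.1.** *Let $P$ be any NLP. An interpretation $I$ is a stable partial model of $P$ iff $I$ is a stable trap space and no stable trap space arises from $I$ by giving a Boolean value to exactly one undefined atom.*

**Corollary 4.2.** *Stable trap spaces determine the stable partial, regular and L-stable models. Moreover, $N\le h_{\mathsf{StPM}}(n)\le(4+o(1))N$ for $n\ge2$.*

The supported case is different. Theorem 4.3 of [20] states that $I$ is a supported trap space iff $I(\mathsf{rhs}(a))\le_s I(a)$ for every atom $a$. The "only if" direction does not hold, and we do not use that theorem.

**Example 4.1.** Let $P=\{a\leftarrow a,b;\ a\leftarrow a,{\sim}b;\ b\leftarrow b\}$. Then $T_P$ is the identity, so $I=\{a=1,b=\star\}$ is a supported trap space. However, $I(\mathsf{rhs}(a))=\star$.

This is an instance of the known difference between Kleene evaluation and evaluation over all completions [6]. One might hope to repair the link by choosing another dynamical notion. The next result shows that no notion defined from the transition graphs can recover the supported partial models, and it measures what is missing.

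**Theorem 4.2 (main result).** *We have $h_{\mathsf{SuPM}}(n)=\Theta(3^n/\sqrt n)$. The lower bound already holds for programs such that $T_P(X)=X$ and $F_P(X)=\emptyset$ for all $X$.*

### 4.3 Relationships with the Regular and L-stable Model Semantics

Regular models are the minimal stable trap spaces [20, Theorem 4.9]. They can be encoded by a single union-closed family, which gives the exact leading constant.

**Theorem 4.3.** *Each of $h_{\mathsf{StM}}(n)$, $h_{\mathsf{LStM}}(n)$ and $h_{\mathsf{RegM}}(n)$ equals $(1+o(1))N$.*

Since $\frac12\log6>1.29$, including the non-minimal stable trap spaces multiplies the information content by a factor that is asymptotically between $1.29$ and $4$.

For supported trap spaces the corresponding factor is $\Theta(n/\log n)$. This follows from the next estimate, which is a variant of the count of subcube partitions by Alon, Balogh and Potapov [2].

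**Proposition 4.2.** *The minimal supported trap spaces have information content $(\frac12+o(1))\,2^n\log n$.*

## 5 Conclusion

We determined the order of the information content of the trap space semantics on $n$ atoms, and of the semantics it was designed to unify. Table 1 summarizes the results.

| | stable | supported |
|---|---|---|
| models | $(1+o(1))N$ | $2^n$ |
| minimal trap spaces | $(1+o(1))N$ | $(\frac12+o(1))2^n\log n$ |
| **all trap spaces** | $\Theta(N)$ | $\Theta(n2^n)$ |
| strict classes | $(1+o(1))nN$ | $(1+o(1))n2^n$ |
| partial models | $\Theta(N)$ | $\Theta(3^n/\sqrt n)$ |

*Table 1: Information content on $n$ atoms, where $N=\binom n{\lfloor n/2\rfloor}$.*

Stable trap spaces determine the stable partial models but hold a vanishing share of the information in the stable dynamics. Supported trap spaces hold a constant share of the information in the supported dynamics, but an exponentially small share of that in the supported partial models.

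We have not determined the leading constants of the four $\Theta$ entries. In particular, we do not know whether the constant $\frac12\log6$ in Theorem 3.2 is optimal. Our lower bounds use exponentially many rules, so the corresponding counts for programs of bounded size also remain open.

## A Detailed Proofs

**Proof of Proposition 2.1.** Given a map $T$, take one rule for each $X$ and each $a\in T(X)$, with head $a$, positive body $X$ and negative body $A\setminus X$. This body is true only in $X$, so $T_P=T$.

Given an antimonotone $F$, take one rule for each $X$ and each $a\in F(X)$, with head $a$, empty positive body and negative body $A\setminus X$. Then $F_P(Y)=\bigcup_{X\supseteq Y}F(X)=F(Y)$. ∎

**Proof of Proposition 3.1.** Any family $\mathcal A\subseteq 2^A$ is the set of fixed points of the map that fixes the members of $\mathcal A$ and complements every other set. Hence $h_{\mathsf{SuM}}(n)=2^n$.

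Let $k=\lfloor n/2\rfloor$, so that $1\le k\le n-1$, and let $\mathcal V$ be the family of $k$-element subsets of $A$. For any $\pi\colon\mathcal V\to2^A$, the map
$$F_\pi(X)=\begin{cases}A&\text{if }|X|<k,\\ \pi(X)&\text{if }|X|=k,\\ \emptyset&\text{if }|X|>k\end{cases}\tag{1}$$
is antimonotone and has no fixed point outside $\mathcal V$. Choosing $\pi(X)\in\{X,\emptyset\}$ for each $X\in\mathcal V$ gives $2^N$ different sets of fixed points. ∎

**Proof of Lemma 3.1.** (1) The two conditions are necessary because $F(U)$ and $F(L)$ must lie in $[L,U]$. They are sufficient because $F(U)\subseteq F(X)\subseteq F(L)$ for all $X\in[L,U]$.

(2) A common member $X$ satisfies $L'\subseteq X\subseteq U$. Conversely, if $L'\subseteq U$, then $L\subseteq F(U)\subseteq F(L')\subseteq U'$. Hence $L\cup L'$ lies in both intervals. ∎

**Proof of Lemma 3.2.** We omit the subscript $F$ and first record two facts.

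(a) *If $L\in\mathcal L$, then $L\subseteq F(L)$ and $[L,F(L)]$ is a trap space.* Take a trap space $[L,U]$. From $L\subseteq U$ we get $L\subseteq F(U)\subseteq F(L)$. From $F(L)\subseteq U$ we get $L\subseteq F(U)\subseteq F(F(L))$. Now apply Lemma 3.1(1).

(b) *If $L,L'\in\mathcal L$ and $L'\subseteq F(L)$, then $L\subseteq F(L')$.* This is Lemma 3.1(2) applied to $[L,F(L)]$ and $[L',F(L')]$.

To see that $\mathcal W$ is a down-set, let $X'\subseteq X\in\mathcal W$. If $L\in\mathcal L$ and $L\subseteq X'$, then $L\subseteq X$, so $X'\subseteq X\subseteq F(L)$. Hence $X'\in\mathcal W$.

Next, let $L\in\mathcal L$. Clearly $L\in\mathcal C$. For $L'\in\mathcal L$ with $L'\subseteq L$, fact (a) gives $L\subseteq F(L)\subseteq F(L')$, so $L\in\mathcal W$.

Conversely, let $X\in\mathcal C\cap\mathcal W$. Consider the trap spaces $[L,F(L)]$ with $L\in\mathcal L$ and $L\subseteq X$. There is at least one, since $\emptyset\in\mathcal L$. They all contain $X$ because $X\in\mathcal W$, so their intersection is a trap space. Its lower end is the union of these sets $L$, which equals $X$ because $X\in\mathcal C$. Hence $X\in\mathcal L$.

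Finally, let $L\in\mathcal L$. If $L\cup\{a\}\in\mathcal W$, then $a\in F(L)$ by the definition of $\mathcal W$. Conversely, let $a\in F(L)$, so that $L\cup\{a\}\subseteq F(L)$ by (a). Take any $L'\in\mathcal L$ with $L'\subseteq L\cup\{a\}$.

- If $a\notin L'$, then $L'\subseteq L$, so $L\cup\{a\}\subseteq F(L)\subseteq F(L')$.
- If $a\in L'$, then $a\in F(L')$ by (a), and $L\subseteq F(L')$ by (b).

In both cases $L\cup\{a\}\subseteq F(L')$. Hence $L\cup\{a\}\in\mathcal W$. ∎

**Proof of Theorem 3.1.** By Lemma 3.2, the families $\mathcal C_F$ and $\mathcal W_F$ give $\mathcal L_F$ and the values of $F$ on $\mathcal L_F$.

By Lemma 3.1(1), $[L,U]$ is a trap space of $F$ iff $[A\setminus U,A\setminus L]$ is a trap space of $F^d$. So the family $\mathcal U$ of upper ends of trap spaces of $F$ consists of the complements of the members of $\mathcal L_{F^d}$. By Lemma 3.2 for $F^d$, the families $\mathcal C_{F^d}$ and $\mathcal W_{F^d}$ give $\mathcal U$ and the values $F(U)=A\setminus F^d(A\setminus U)$ for $U\in\mathcal U$.

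The trap spaces of $F$ are the intervals $[L,U]$ with $L\in\mathcal L_F$, $U\in\mathcal U$, $L\subseteq U$, $L\subseteq F(U)$ and $F(L)\subseteq U$. All these conditions can now be checked. ∎

**Proof of Theorem 3.2.** The upper bound follows from Theorem 3.1 and Lemma 2.1.

For the lower bound, fix an atom $c$. Put $B=A\setminus\{c\}$ and $k=\lfloor(n-1)/2\rfloor$, so that $0<k<|B|$. Define $F(Y)=A$ if $|Y\cap B|<k$, and $F(Y)=\emptyset$ if $|Y\cap B|>k$. For each $k$-element set $X\subseteq B$, write $X^+=X\cup\{c\}$ and choose one row of the following table.

| $F(X)$ | $F(X^+)$ | $[X,X]$ | $[X^+,X^+]$ | $[X,X^+]$ |
|---|---|---|---|---|
| $A$ | $\emptyset$ | no | no | no |
| $X$ | $\emptyset$ | yes | no | no |
| $A$ | $X^+$ | no | yes | no |
| $X^+$ | $X$ | no | no | yes |
| $X$ | $X$ | yes | no | yes |
| $X^+$ | $X^+$ | no | yes | yes |

The map $F$ is antimonotone. Indeed, if $Y\subsetneq Y'$, then $|Y\cap B|<k$, or $|Y'\cap B|>k$, or $(Y,Y')=(X,X^+)$ for some such $X$. The first two cases are immediate, and $F(X^+)\subseteq F(X)$ holds in every row.

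The last three columns say which of the three intervals are trap spaces. They follow from Lemma 3.1(1), using $X\ne\emptyset$ and $X^+\ne A$. The six patterns are distinct, so the trap spaces reveal the row chosen for each $X$. By Pascal's rule there are $\binom{n-1}{k}\ge N/2$ sets $X$. We therefore obtain at least $6^{N/2}$ different sets of stable trap spaces. ∎

**Proof of Lemma 3.3.** Put $s=\binom nr$ and $b=\sum_{j<r}\binom nj$. For $1\le j\le r$ we have
$$\binom n{j-1}\Big/\binom nj=\frac{j}{n-j+1}\le\frac13,$$
so $b\le s/2$.

Choose $p\in(0,1)$ with $(1-p)^s=1/3$, and put each subset of $A$ into $\mathcal Z$ independently with probability $p$. A fixed $X$ is at distance $r$ from $\mathcal Z$ iff $\mathcal Z$ contains none of the $b$ sets at distance less than $r$ from $X$ and at least one of the $s$ sets at distance $r$. This has probability
$$(1-p)^b\big(1-(1-p)^s\big)\ge\frac1{\sqrt3}\cdot\frac23 .$$
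The claim follows by linearity of expectation. ∎

**Proof of Theorem 3.3.** For a map $T$, let $\langle X\rangle$ be the least trap space containing $X$, and let $D(X)$ be its set of undefined atoms. The trap spaces determine $D$. Conversely, as noted in [11], $D$ determines the trap spaces: an interval is a trap space iff it includes $\langle X\rangle$ for each of its members $X$. It therefore suffices to count the maps $D$ that arise.

*Lower bound.* Take $\mathcal Z$ and $r$ from Lemma 3.3, and let $\mathcal E=\{X:\operatorname{dist}(X,\mathcal Z)=r\}$. For each $X\in\mathcal E$, fix $Z_X\in\mathcal Z$ with $|X\triangle Z_X|=r$. Choose arbitrary sets $R_X\subseteq X\triangle Z_X$ and define
$$T(X)=X\triangle R_X\quad\text{for }X\in\mathcal E,\qquad T(Y)=Y\quad\text{for }Y\notin\mathcal E .$$

Fix $X\in\mathcal E$. The least interval containing $X$ and $T(X)$ is $J=\{X\triangle R: R\subseteq R_X\}$. Every member of $J$ other than $X$ is at distance less than $r$ from $Z_X$. It therefore lies outside $\mathcal E$ and is fixed by $T$. Thus $J$ is a trap space, so $J=\langle X\rangle$ and $D(X)=R_X$. The $2^{r|\mathcal E|}$ choices therefore give different maps $D$.

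*Upper bound.* Record the number $|D(X)|$ for every $X$. For each of the $n2^{n-1}$ unordered pairs $\{X,Y\}$ with $X\triangle Y=\{a\}$ for some atom $a$, record one bit saying whether $a\in D(X)\cup D(Y)$. For such a pair we claim that
$$a\in D(X)\iff a\in D(X)\cup D(Y)\ \text{ and }\ |D(X)|\ge|D(Y)| .$$

If $a\in D(X)$, then $Y\in\langle X\rangle$, so $\langle Y\rangle\subseteq\langle X\rangle$ and the right side holds. For the converse, it suffices to treat the case $a\in D(Y)$. Then $\langle X\rangle\subseteq\langle Y\rangle$, and $|D(X)|\ge|D(Y)|$ forces equality. So $a\in D(X)$.

The record thus determines $D$, and there are at most $(n+1)^{2^n}\,2^{n2^{n-1}}$ records. ∎

**Proof of Theorem 4.1.** There are $2^{n2^n}$ maps $2^A\to2^A$. An antimonotone map $F$ is specified by the $n$ down-sets $\{X:a\in F(X)\}$. With Lemma 2.1, this gives both upper bounds.

For the lower bounds, let $n\ge2$, take a set of size $v\in\{N,2^n\}$, and put $q=\lfloor v/n\rfloor$. Fix $q$ disjoint pairs in this set, and add each remaining element to one of the pairs. This yields $q^{v-2q}$ different partitions in which every block contains one of the fixed pairs. The logarithm of this number is $(1-o(1))nv$. For each partition, let $\pi$ be a permutation whose cycles are its blocks.

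In the stable case, partition the family $\mathcal V$ and use the map $F_\pi$ from (1). Its cycles are the blocks and $\{\emptyset,A\}$, so different partitions give different sets of strict classes. A trap space with a member outside $\mathcal V$ contains both $\emptyset$ and $A$. An interval inside $\mathcal V$ is a single point, and $\pi$ has no fixed point. Hence $[\emptyset,A]$ is the only trap space.

In the supported case, partition $2^A$, take the fixed pairs to be of the form $\{X,A\setminus X\}$, and let $T=\pi$. Every trap space contains a whole cycle, hence a complementary pair, and so equals $[\emptyset,A]$. ∎

Corollary 4.1 is immediate from Theorems 3.2, 3.3 and 4.1.

**Proof of Proposition 4.1.** Let $F=F_P$. Stable partial models are trap spaces by Lemma 3.1(1). Now let $[L,U]$ be any trap space, so that
$$L\subseteq F(U)\subseteq F(L)\subseteq U,$$
and let $a\in U\setminus L$.

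- Since $F(L\cup\{a\})\subseteq F(L)\subseteq U$, the interval $[L\cup\{a\},U]$ is a trap space iff $a\in F(U)$.
- Since $L\subseteq F(U)\subseteq F(U\setminus\{a\})$, the interval $[L,U\setminus\{a\}]$ is a trap space iff $a\notin F(L)$.

Both fail for every $a\in U\setminus L$ exactly when $F(U)=L$ and $F(L)=U$. ∎

**Proof of Corollary 4.2.** The criterion in Proposition 4.1 refers only to $\mathsf{StTS}(P)$, and regular and L-stable models are defined from $\mathsf{StPM}(P)$. The stable models are the two-valued members of $\mathsf{StPM}(P)$. Hence $h_{\mathsf{StM}}\le h_{\mathsf{StPM}}\le h_{\mathsf{StTS}}$, and Proposition 3.1 and Theorem 3.2 give the bounds. ∎

**Proof of Theorem 4.2.** *Lower bound.* Let $n\ge3$ and $r=\lfloor n/3\rfloor$. Let $\mathcal I$ be the set of interpretations with exactly $r$ undefined atoms and at least one true atom. By Stirling's formula,
$$|\mathcal I|=\binom nr(2^{n-r}-1)=\Theta(3^n/\sqrt n).$$

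For $\mathcal G\subseteq\mathcal I$, define a program $P_{\mathcal G}$ as follows. For each $J$ that is two-valued or belongs to $\mathcal G$, and each $a$ with $J(a)=1$, include one rule with head $a$. Its positive body consists of the true atoms of $J$, and its negative body of the false atoms of $J$.

Every rule contains its head in its positive body. Hence $F_{P_{\mathcal G}}(X)=\emptyset$ and $T_{P_{\mathcal G}}(X)\subseteq X$. The rules for $J=X$ give $T_{P_{\mathcal G}}(X)=X$.

Let $I\in\mathcal I$ and $a\in A$.

- If $I(a)=0$, then every body for $a$ is false, so $I(\mathsf{rhs}(a))=0$.
- If $I(a)=\star$, then no body for $a$ is true. Some two-valued $J\le_s I$ has $J(a)=1$, and its body is not false under $I$. So $I(\mathsf{rhs}(a))=\star$.
- If $I(a)=1$, note that the body built from $J$ is true under $I$ iff $I\le_s J$. Since $J$ has at most $r$ undefined atoms, this means $J=I$. As $I$ is not two-valued, $I(\mathsf{rhs}(a))=1$ iff $I\in\mathcal G$.

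The third case occurs for some $a$, so $\mathsf{SuPM}(P_{\mathcal G})\cap\mathcal I=\mathcal G$. This gives $2^{|\mathcal I|}$ different sets of supported partial models.

*Upper bound.* For any program, the map $\Phi$ defined by $\Phi(I)(a)=I(\mathsf{rhs}(a))$ is $\le_s$-monotone, because Kleene's connectives are. Fix $S\subseteq A$ and consider the interpretations whose set of true atoms is exactly $S$. Identify each with its set of undefined atoms, a subset of $A\setminus S$. Under this identification, $\le_s$ is inclusion. Among these interpretations, let
$$\mathcal A_S=\{I:\Phi(I)\le_s I\},\qquad \mathcal B_S=\{I: I\le_s\Phi(I)\}.$$

Let $K$ be the intersection of $I,J\in\mathcal A_S$. By monotonicity, $\Phi(K)\le_s I$ and $\Phi(K)\le_s J$. Since $K(a)\in\{I(a),J(a)\}$ for every $a$, we get $\Phi(K)\le_s K$. Thus $\mathcal A_S$ is intersection-closed. The same argument with the order reversed shows that $\mathcal B_S$ is union-closed.

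The set of supported partial models is $\bigcup_S(\mathcal A_S\cap\mathcal B_S)$. By Lemma 2.1, there is an absolute constant $\gamma$ such that
$$h_{\mathsf{SuPM}}(n)\le \gamma\sum_{m=0}^n\binom nm\frac{2^m}{\sqrt{m+1}} .$$
We have $\sum_m\binom nm2^m=3^n$ and $\sum_m\binom nm\frac{2^m}{m+1}=\frac{3^{n+1}-1}{2(n+1)}$. By the Cauchy–Schwarz inequality, the displayed sum is $O(3^n/\sqrt n)$. ∎

**Proof of Theorem 4.3.** The stable models are the two-valued members of both $\mathsf{LStM}(P)$ and $\mathsf{RegM}(P)$. So Proposition 3.1 gives all three lower bounds.

By Proposition 4.1, minimal stable trap spaces are stable partial models, and stable partial models are stable trap spaces. As $A$ is finite, every trap space includes a minimal one. Hence the regular models are exactly the minimal stable trap spaces, and they are pairwise disjoint. Stable and L-stable models are regular. By Lemma 2.1, it now suffices to encode any set $\mathcal M$ of pairwise disjoint stable trap spaces of a program by one union-closed family.

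By Lemma 3.1(2),
$$L'\not\subseteq U\quad\text{for distinct }[L,U],[L',U']\in\mathcal M.\tag{2}$$
In particular, the lower ends of distinct members of $\mathcal M$ are incomparable. Let $\mathcal K=\mathcal K_1\cup\mathcal K_2$, where $\mathcal K_1$ is the family of these lower ends and
$$\mathcal K_2=\{X: L\subseteq X\text{ and }X\not\subseteq U\text{ for some }[L,U]\in\mathcal M\}.$$
The family $\mathcal K_2$ is closed under supersets. By (2), it contains the union of any two distinct members of $\mathcal K_1$. So $\mathcal K$ is union-closed.

It remains to recover $\mathcal M$ from $\mathcal K$. Every member of $\mathcal K$ includes a member of the antichain $\mathcal K_1$, so $\mathcal K_1$ is the family of minimal members of $\mathcal K$. Let $[L,U]\in\mathcal M$ and $a\notin L$.

- If $a\notin U$, then $L\cup\{a\}\in\mathcal K_2$.
- If $a\in U$, then by (2) the set $L\cup\{a\}$ includes no lower end other than $L$. So it belongs to neither $\mathcal K_1$ nor $\mathcal K_2$.

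Hence $U=L\cup\{a: L\cup\{a\}\notin\mathcal K\}$. ∎

**Proof of Proposition 4.2.** Given a perfect matching of the $n$-dimensional hypercube on $2^A$, let $T$ swap the two ends of each matching edge. The minimal trap spaces of $T$ are exactly these edges. Lemma 2.2 therefore gives the lower bound $2^{n-1}\log(n/e)$.

For the upper bound, list the minimal trap spaces according to a fixed order of their lower ends, and let $d_1,d_2,\dots$ be their numbers of undefined atoms. They are disjoint, so $\sum_i2^{d_i}\le2^n$. Hence $\sum_i(d_i+1)\le2^n$ and $\sum_i d_i\le2^{n-1}$.

Encode the family of lower ends with $2^n$ bits. Encode the numbers $d_i$ by the word $1^{d_1}0\,1^{d_2}0\cdots$, padded to $2^n$ bits. Finally, list the undefined atoms of all the trap spaces in one word over $A$, padded to length $2^{n-1}$. These data determine the minimal trap spaces, so the information content is at most $2^{n+1}+2^{n-1}\log n$. ∎
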